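# Nonlinear Policies Make Policy-Gradient Avoid Nash Equilibria in Almost Every Linear Quadratic Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the local non-convergence of policy-gradient in general-sum linear quadratic (LQ) games, known from particular examples, occurs in essentially all such games once policies are nonlinear. Take any $N$-player LQ game with an invertible dynamics matrix and any of its linear Nash equilibria. Adding features to the policies leaves this equilibrium intact, but can make it a strict saddle of the learning dynamics. At a nondegenerate equilibrium, two well-chosen features do so for all learning rates and preconditioners at once. Our main result is that random features do so as well, beyond a sharp threshold. Give each player $n$ Gaussian random features of length scale $h$ on an $m$-dimensional state space, and let $h\to0$ and $n\to\infty$ with $n\le h^{-m-1/6}$. For an explicit constant $\Lambda>0$ that does not depend on the learning rates, the equilibrium is avoided with probability tending to one if $\liminf\Lambda nh^{m-2}>1$. If $\limsup\Lambda nh^{m-2}<1$, an exponentially attracting equilibrium remains attracting. The cause is that the game Jacobian differentiates the opponents' policies with respect to the state. The threshold theorem also holds for smooth nonlinear dynamic games.

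## 1 Introduction

Multi-agent policy-gradient is usually run with expressive nonlinear policies, while much of its theory in continuous state spaces concerns linear policies in LQ games. The restriction looks harmless, since a linear Nash equilibrium remains an equilibrium when nonlinear deviations are allowed.

With linear policies, policy-gradient converges globally for a single agent (Fazel et al., 2018). Variants of it converge in zero-sum games (Zhang et al., 2019) and in finite-horizon general-sum games with enough noise (Hambly et al., 2023). Mazumdar et al. (2019) showed that no general guarantee is possible. By random search they found general-sum games in which a Nash equilibrium is a strict saddle, in up to a quarter of their samples. Thömmes et al. (2026) recently computed the game Jacobian for linear policies in closed form and identified conditions, such as local monotonicity, that give local convergence for every preconditioner in their class.

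Mazumdar et al. raised two further possibilities: that avoidance of Nash equilibria is common, and that it should be expected with more complicated policies and dynamics. This paper proves both, and shows that the two are linked. The policy class alone is enough to destroy local convergence, however weakly the players interact.

**Contributions.** We compute the game Jacobian in arbitrary policy directions and find that it is a first-order differential operator. The coefficient of its derivative term is the marginal cost that one player's action imposes on another. This coefficient vanishes in zero-sum and identical-interest games, and the term is absent for a single agent. It is nonzero in *every* game of the class studied by Mazumdar et al. that has invertible dynamics and nonzero input matrices. We draw three consequences.

- Any policy class in which the equilibrium is nondegenerate is two features away from one in which every preconditioned policy-gradient method avoids it (Theorem 5).
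- Random features make the equilibrium a strict saddle with probability tending to one, beyond a sharp threshold in their number (Theorem 6). In almost every game, policy-gradient then avoids all stabilizing feedback Nash equilibria in the policy class (Corollary 7).
- The same threshold governs smooth nonlinear games (Theorem 12).

Derivatives of policies are known to enter equilibrium conditions, through generalized Euler equations (Krusell et al., 2002) and through Hamilton–Jacobi systems that can be ill-posed (Bressan and Shen, 2004). Expressive models are also known to have costs. Chen and Agazzi (2021) construct nonlinear features that create spurious local minima for a single agent, and Handina and Mazumdar (2024) show that larger model classes can worsen equilibrium payoffs. In our setting the equilibrium and its payoffs are unchanged, and only its stability is lost. Stability thresholds for random interactions go back to May (1972), and Galla and Farmer (2013) study them for random games. Here the game is fixed and arbitrary, and only the features are random.

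**Organization.** Section 2 sets up the problem and Section 3 computes the Jacobian. Section 4 gives the two-feature construction. Section 5 proves the threshold theorem, and Section 6 discusses its scope. The appendices contain two deferred proofs and the published results that we use.

## 2 Preliminaries

There are $N\ge2$ players with controls $u_i\in\mathbb R^{d_i}$. The state $z\in\mathbb R^m$ and the costs obey

$$
z(t+1)=Az(t)+\sum_{i=1}^NB_iu_i(t),\qquad f_i=\mathbb E\sum_{t\ge0}\big[z(t)^TQ_iz(t)+u_i(t)^TR_iu_i(t)\big].
$$

**Assumption 1.** For each $i$, $Q_i\succ0$, $R_i\succ0$ and $B_i\ne0$. The matrix $A$ is invertible. The initial state has a positive Schwartz density $\rho_0$, for instance a nondegenerate Gaussian.

**Definition 1.** A *linear Nash equilibrium* is a profile $u_i=-K_i^*z$ such that $\bar A=A-\sum_iB_iK_i^*$ has spectral radius less than one and

$$
R_iK_i^*=B_i^TP_i\bar A,\qquad P_i=\bar A^TP_i\bar A+K_i^{*T}R_iK_i^*+Q_i. \tag{1}
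$$

These are exactly the stabilizing Nash equilibria in linear policies (Mazumdar et al., 2019). Fix one of them. By (1), $A=(I+\sum_iB_iR_i^{-1}B_i^TP_i)\bar A$, so $\bar A$ is invertible. The occupation density of the equilibrium trajectory is

$$
\rho(z)=\sum_{t\ge0}|\det\bar A|^{-t}\rho_0(\bar A^{-t}z).
$$

Since $|\bar A^{-t}z|$ grows exponentially, $\rho$ is smooth and positive on $\mathbb R^m\setminus\{0\}$. It decays at infinity faster than any power, as do its derivatives.

A *feature* of player $i$ is a function in $C_c^\infty(\mathbb R^m\setminus\{0\};\mathbb R^{d_i})$. Given finitely many features, the players use the policies

$$
u_i=-K_iz+\sum_k\theta_{ik}\varphi_{ik}(z). \tag{2}
$$

Write $x_i=(K_i,\theta_i)$, $x^*=(K^*,0)$ and $\omega=(D_1f_1,\dots,D_Nf_N)$, where $D_i$ is the gradient in $x_i$. Policy-gradient is the iteration

$$
x\leftarrow x-s\,\Gamma\omega(x),\qquad \Gamma=\operatorname{diag}(\gamma_1I,\dots,\gamma_NI),
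$$

with learning rates $\gamma_i>0$ and step size $s>0$. Let $J=D\omega(x^*)$, and let $J_{\rm lin}$ be its block on the coordinates $K$. Thus $J_{\rm lin}$ is the Jacobian for linear policies.

**Definition 2.** The point $x^*$ is a *strict saddle* if $\Gamma J$ has an eigenvalue with negative real part. It is *attracting* if all eigenvalues of $\Gamma J$ have positive real part.

For small $s$, an attracting point is locally exponentially stable. A strict saddle is *avoided*, in the following sense. Take any compact set of parameters near which the costs are smooth, and any sufficiently small $s$. The initial points whose iterates stay in that set and converge to $x^*$ have measure zero. This is the standard consequence of the center-stable manifold theorem (Shub, 1987, Theorem III.7; Mazumdar et al., 2019, Section 4).

Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line. They do not depend on the parameters $n$ and $h$ introduced below.

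## 3 Analyzing the Jacobian for Nonlinear Policies

Define

$$
M_{ij}=2(\delta_{ij}R_i+B_i^TP_iB_j),\qquad e_{ij}(z)=2B_j^TP_i\bar Az,\qquad U_{it}=\bar A^{t-1}B_i .
$$

For $j\ne i$, the vector $e_{ij}(z)$ is the marginal cost to player $i$ of player $j$'s action at $z$. The map $e_{ij}$ is nonzero, because $P_i$ and $\bar A$ are invertible and $B_j\neq0$.

Each coordinate of $x_i$ moves player $i$'s policy in a *direction*, which is either a linear map or a feature.

**Proposition 3.** *The point $x^*$ is a Nash equilibrium for the policies (2), and the costs are smooth near it. The entry of $J$ whose row is the direction $\psi$ of player $i$ and whose column is the direction $\varphi$ of player $j$ equals*

$$
\mathcal J_{ij}(\psi,\varphi)=\int\rho\,\psi^TM_{ij}\varphi\,dz+\mathbf 1_{i\ne j}\sum_{t\ge1}\int\rho(z)\,\psi(z)^TU_{it}^T\,\nabla(e_{ij}^T\varphi)(\bar A^tz)\,dz. \tag{3}
$$

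*If either argument is fixed, then as a function of a feature $\phi$ in the other argument, (3) has the form $\int w^T\phi$ with $w$ smooth on $\mathbb R^m\setminus\{0\}$.*

**Proof.** Choose a norm in which $\bar A$ is a strict contraction. For $x$ near $x^*$, the closed-loop map fixes the origin and is a uniform contraction. Differentiating the state recursion shows, by induction on $k\ge1$, that the $k$-th derivatives of $z(t)$ in $x$ are bounded by $C_k\lambda^t(1+|z(0)|)^k$ for some $\lambda<1$. Hence the costs are smooth and can be differentiated term by term.

Write $u_i=-K_i^*z+v_i(z)$ and $Bv=\sum_jB_jv_j$. Telescoping $z^TP_iz$ along the trajectory and using (1) gives, whenever $f_i(x)$ is finite,

$$
f_i(x)-f_i(x^*)=\mathbb E\sum_{t\ge0}\Big[v_i^TR_iv_i+(Bv)^TP_i(Bv)+\sum_{j\ne i}e_{ij}^Tv_j\Big](z(t)). \tag{4}
$$

If only player $i$ deviates, the right side is nonnegative. So $x^*$ is a Nash equilibrium.

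Now perturb player $i$ by $a\psi$ and player $j$ by $b\varphi$, and apply $\partial_a\partial_b$ to (4) at zero. The quadratic terms give the first integral in (3). For $j\neq i$, the last term is $b\,\mathbb E\sum_t(e_{ij}^T\varphi)(z(t))$. It gives the series in (3), because

$$
\partial_az(t)=\sum_{t'<t}\bar A^{t-t'-1}B_i\psi(z(t')).
$$

The final assertion is immediate when $\varphi$ is fixed. When $\psi$ is fixed, substitute $y=\bar A^tz$ and integrate by parts. The resulting series converges smoothly away from the origin by the decay of $\rho$. ∎

The series in (3) records that player $i$ can move the state to where player $j$ behaves more favorably. The gain from doing so depends on the *slope* of player $j$'s policy. The restoring term $M_{ii}$ depends only on the *size* of the perturbation.

We call a profile (2) a *stabilizing feedback Nash equilibrium* if $K$ is stabilizing and, from every initial state, each player's cost is finite and cannot be lowered by any unilateral deviation. Features typically create no new equilibria of this kind.

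**Proposition 4.** *Fix the matrices $B_i$ and $R_i$. For almost every $(A,Q_1,\dots,Q_N)$ there are finitely many linear Nash equilibria. For any choice of features, they are the only stabilizing feedback Nash equilibria among the policies (2).*

The proof is in Appendix A.

## 4 Two Features Suffice for Policy-Gradient to Avoid Nash

**Theorem 5.** *Under Assumption 1, take any linear Nash equilibrium and any policy class (2), possibly without features, for which $\det J\ne0$. Players 1 and 2 can each be given one more feature so that the new Jacobian has negative determinant.*

**Proof.** Choose $z_0$ such that $e_{12}(\bar Az_0)$ and $e_{21}(\bar Az_0)$ are nonzero. Let $O$ be a ball around $z_0$ so small that the sets $\bar A^tO$, $t\ge0$, are disjoint and $e_{ij}(\bar Az)^Te_{ij}(\bar Az_0)>0$ on $O$ for $\{i,j\}=\{1,2\}$. Fix a nonzero $\beta\in C_c^\infty(O)$, vectors $y_i$ with $\xi_i=B_iy_i\ne0$, and signs $\epsilon_i$. For $\{i,j\}=\{1,2\}$ and small $h>0$, set

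$$
\varphi_i(z)=\epsilon_i\,\beta(z)\cos(\xi_i^T\bar Az/h)\,y_i+\beta(\bar A^{-1}z)\sin(\xi_j^Tz/h)\,e_{ji}(\bar Az_0).
$$

In the series for $\mathcal J_{ij}(\varphi_i,\varphi_j)$, only $t=1$ and $z\in O$ contribute. Therefore

$$
\mathcal J_{ij}(\varphi_i,\varphi_j)=\frac{\epsilon_i|\xi_i|^2}{h}\int\rho\,\beta^2\cos^2(\xi_i^T\bar Az/h)\,e_{ij}(\bar Az)^Te_{ij}(\bar Az_0)\,dz+O(1)=\frac{\epsilon_i(c_i+o(1))}{h}
$$

with $c_i>0$. By Proposition 3, all other new entries of the Jacobian are bounded as $h\to0$. Taking a Schur complement, the new determinant is

$$
-\epsilon_1\epsilon_2(c_1c_2+o(1))\,h^{-2}\det J .
$$

Choose $\epsilon_1\epsilon_2$ to be the sign of $\det J$. ∎

A real matrix with negative determinant has a negative eigenvalue, and multiplication by a positive definite matrix preserves the sign of the determinant. The enlarged class therefore makes $x^*$ a strict saddle for all learning rates. The same holds when $\Gamma$ is replaced by any smooth positive definite preconditioner $\Gamma(x)$, as in natural or quasi-Newton policy-gradient.

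The features in Theorem 5 are tailored to the game. We next show that no tailoring is needed.

## 5 Generating Counterexamples with Random Features

### 5.1 Setup and main result

Let $S\ge0$ be an even Schwartz function on $\mathbb R^m$ with $\int S=1$ and $S(0)>0$, and put $\kappa(y)=\int e^{\mathrm i\xi^Ty}S(\xi)\,d\xi$. The standard example is $\kappa(y)=e^{-|y|^2/2}$. Fix a window $\chi\in C_c^\infty(\mathbb R^m\setminus\{0\})$ such that $\chi(z)\chi(\bar Az)$ is not identically zero. Any window that is positive on a wide enough annulus will do.

Each player receives $n$ features

$$
\varphi_{ik}(z)=\chi(z)\,\zeta_{ik}(z/h),\qquad k=1,\dots,n,
$$

where all components of all the $\zeta_{ik}$ are independent centered stationary Gaussian fields with covariance $\kappa$. Define $a_i=\int\rho\chi^2\operatorname{tr}M_{ii}$. Put $s_{ii}=0$ and, for $i\ne j$,

$$
s_{ij}=\sum_{t\ge1}\int\rho(z)^2\chi(z)^2\chi(\bar A^tz)^2\,|e_{ij}(\bar A^tz)|^2\,I_{it}\,dz,
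$$

where

$$
I_{it}=(2\pi)^m\int S(\xi)\,S\big((\bar A^t)^T\xi\big)\,|U_{it}^T\xi|^2\,d\xi .
$$

The sum has finitely many nonzero terms, and its first term is positive. Hence

$$
\Lambda=\text{the spectral radius of }\big(s_{ij}/a_i^2\big)_{i,j=1}^N
$$

is positive. For two players, $\Lambda=\sqrt{s_{12}s_{21}}/(a_1a_2)$.

**Theorem 6.** *Under Assumption 1, fix a linear Nash equilibrium and learning rates $\gamma_i>0$. Let $h\to0$ and $n\to\infty$ with $n\le h^{-m-1/6}$. Let $k_-$ be the number of eigenvalues of $\Gamma J$ with negative real part.*

*(a) If $\liminf\Lambda nh^{m-2}>1$, then $k_-\to\infty$ in probability. In particular, $x^*$ is a strict saddle with probability tending to one. If also $n\le h^{-m}$, then $n/k_-$ is bounded in probability.*

*(b) If $\limsup\Lambda nh^{m-2}<1$ and $K^*$ is attracting for linear policies, then $x^*$ is attracting with probability tending to one.*

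For $m\le2$, which includes the games sampled by Mazumdar et al., case (a) always applies. For $m\ge3$, stability is lost at $n\sim h^{2-m}/\Lambda$. This is far fewer than the roughly $h^{-m}$ features needed to resolve the scale $h$.

The theorem also covers classes rich enough for universal approximation on the window. Suppose that $nh^m\to\infty$, let $F\in C_c^\infty$, and take

$$
\theta_{ik}=\Big(nh^m\int\kappa\Big)^{-1}\int F(y)^T\zeta_{ik}(y/h)\,dy .
$$

Then $\sum_k\theta_{ik}\varphi_{ik}$ has mean tending to $\chi F$ and pointwise variance $O(1/(nh^m))$.

**Corollary 7.** *Fix $B_i\ne0$ and $R_i\succ0$. For almost every $(A,Q_1,\dots,Q_N)$ and every window that is positive on a wide enough annulus, there is a constant $C_*$ with the following property. If $h\to0$, $n\to\infty$ and $C_*h^{2-m}\le n\le h^{-m-1/6}$, then with probability tending to one, policy-gradient avoids every stabilizing feedback Nash equilibrium in the policy class.*

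**Proof.** The features are almost surely linearly independent, so a linear policy has $\theta=0$. Apply Theorem 6(a) to each of the finitely many equilibria in Proposition 4. ∎

### 5.2 Reduction to a random matrix

Let $T$ be the operator on $L^2(\mathbb R^m;\mathbb R^{d_i})$ that applies the Fourier multiplier $((2\pi h)^mS(h\xi))^{1/2}$ and then multiplies by $\chi$. Identify $L^2$ with $\ell^2$. We can then write $\varphi_{ik}=Tg_{ik}$, where the $g_{ik}$ are independent standard Gaussian sequences. Let $G_i$ have columns $g_{i1},\dots,g_{in}$, and define operators $L_{ij}$ by $g^TL_{ij}g'=\mathcal J_{ij}(Tg,Tg')$. The feature blocks of $J$ are

$$
J_{ij}=G_i^TL_{ij}G_j .
$$

Put $\sigma^2=h^{m-2}$. The next lemma, proved in Appendix A, collects what we need from the game.

**Lemma 8.** *As $h\to0$, the following hold.*

*(a) $L_{ii}\succeq0$, $\ker L_{ii}=\ker T$, $\operatorname{tr}L_{ii}=a_i$ and $\|L_{ii}\|=O(h^m)$.*

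*(b) For $i\ne j$, $\|L_{ij}\|=O(h^{m-1})$, $\|L_{ij}\|_F^2=(s_{ij}+o(1))\sigma^2$ and $\operatorname{tr}(L_{ij}L_{ji})=O(h^m)$.*

*(c) Each entry of $J$ that couples a coordinate of $K$ with $\theta_{ik}$ has the form $w^Tg_{ik}$, where $w$ is deterministic and $|w|^2=O(h^m)$.*

All polynomials in the $g_{ik}$ that appear below are limits, in every $L^p$ with $p<\infty$, of their truncations to finitely many coordinates. The dimension-free inequalities in Appendix B therefore apply to them.

Write $H=\Gamma J$, and abbreviate "with probability tending to one" as w.h.p. By passing to subsequences, it suffices to prove Theorem 6 when

$$
n\sigma^2\to\alpha\in[0,\infty].
$$

We treat $\alpha=\infty$ first.

### 5.3 Far above the threshold

Suppose that $n\sigma^2\to\infty$. For a small constant $c_1>0$, put

$$
q=\min\{n,\lfloor c_1h^{-m}\rfloor\},\qquad \tau=n/q,\qquad r=\sigma\sqrt q .
$$

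Both $q$ and $r$ tend to infinity. Let $\mathcal E_k$ denote the $k$-th elementary symmetric polynomial, and let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $H$. We first show that these eigenvalues are large.

**Lemma 9.** *If $c_1$ is small enough, then w.h.p. $|\mathcal E_{2q}(\lambda_1,\lambda_2,\dots)|\ge(cr^2)^q$.*

**Proof.** The proof has three parts. We find a complex subspace on which $L_{11}$ vanishes, use it to bound a second moment from below, and then apply anti-concentration.

**(i) An isotropic subspace.** Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $L_{11}$, with real orthonormal eigenvectors $b_l$. By Lemma 8(a), $\sum_l|L_{12}^Tb_l|^2=\|L_{12}\|_F^2$. Toss a fair coin for each $l$, and select $l\ge2$ if coin $l-1$ shows tails and coin $l$ shows heads. For each selected $l$, set

$$
w_l=\frac{\sqrt{\mu_l}\,b_{l-1}+\mathrm i\sqrt{\mu_{l-1}}\,b_l}{\sqrt{\mu_{l-1}+\mu_l}} .
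$$

The pairs $\{l-1,l\}$ are disjoint. So the matrix $W$ with these columns is an isometry, and $W^TL_{11}W=0$, where the transpose involves no conjugation. Also $|L_{12}^Tw_l|^2\ge\frac12|L_{12}^Tb_l|^2$.

The sum of $|L_{12}^Tb_l|^2$ over selected $l$ has mean $(s_{12}/4+o(1))\sigma^2$. Its variance is at most $C\|L_{12}\|^2\|L_{12}\|_F^2=o(\sigma^4)$. The analogous statements hold for $L_{21}$. By Chebyshev's inequality, we can fix the coins so that

$$
\|W^TL_{12}\|_F^2\ge c\sigma^2,\qquad\|L_{21}W\|_F^2\ge c\sigma^2. \tag{5}
$$

**(ii) The second moment.** Choose $q$ features of player 1 and $q$ of player 2, with Gaussian matrices $G_1'$ and $G_2'$. Condition on all other features. Then $P=\mathcal E_{2q}(\lambda_1,\lambda_2,\dots)$ is a polynomial in $(G_1',G_2')$, namely the sum of the principal minors of $H$ of order $2q$.

A principal minor is homogeneous of degree two in each feature that it contains. So $P$ has degree at most two in each chosen feature, and its part $P_{\rm top}$ of degree $4q$ is the minor on the chosen features. On the subspace $G_1'=W\tilde G$, the first diagonal block of this minor vanishes, and

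$$
P_{\rm top}=\pm(\gamma_1\gamma_2)^q\det(\tilde G^TW^TL_{12}G_2')\,\det(G_2'^TL_{21}W\tilde G).
$$

Let $y_l$ be the squared singular values of $W^TL_{12}$. By unitary invariance and the Cauchy–Binet formula, the first determinant has squared Fock norm (see (B3)) equal to

$$
(q!)^2\,\mathcal E_q(y)\ \ge\ q!\Big(\sum_ly_l-q\max_ly_l\Big)^q\ \ge\ q!\,(c\sigma^2)^q .
$$

The last step uses (5), the bound $\max_ly_l\le Ch^m\sigma^2$, and the smallness of $c_1$. The second determinant obeys the same bound. By (B3),

$$
(\mathbb EP^2)^{1/2}\ge\|P_{\rm top}\|_{\mathcal F}\ge q!\,(c\sigma^2)^q\ge(cr^2)^q .
$$

**(iii) Anti-concentration.** Reveal the $2q$ chosen features one at a time, and let $P_k$ be the conditional mean of $P^2$ given the first $k$. As a function of the $k$-th feature, $P_k$ is a nonnegative polynomial of degree at most four with mean $P_{k-1}$. By (B2), the conditional mean of $(P_k/P_{k-1})^{-1/8}$ is at most an absolute constant $C$. Hence $\mathbb E(P^2/\mathbb EP^2)^{-1/8}\le C^{2q}$. By Markov's inequality, $|P|\ge c^q(\mathbb EP^2)^{1/2}$ with probability at least $1-e^{-q}$. ∎

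**Proof of Theorem 6(a) for $\alpha=\infty$.** We have $|\mathcal E_{2q}|\le(\sum_l|\lambda_l|)^{2q}/(2q)!$, so Lemma 9 gives $\sum_l|\lambda_l|\ge cqr$. There are $O(n)$ eigenvalues, and therefore w.h.p.

$$
\sum_l|\lambda_l|^2\ge cqr^2/\tau . \tag{6}
$$

On the other hand, $\sum_l|\operatorname{Re}\lambda_l|\le\operatorname{tr}H+2k_-\|H\|$. This gives

$$
\sum_l|\lambda_l|^2=2\sum_l(\operatorname{Re}\lambda_l)^2-\operatorname{tr}H^2\le2\|H\|\operatorname{tr}H-\operatorname{tr}H^2+4k_-\|H\|^2. \tag{7}
$$

By Lemma 8 and (B1), w.h.p. $\|H\|\le C(1+\sqrt n\,\sigma+nh^{m-1})\le C\tau r$. Also $\operatorname{tr}H=O_{\mathbb P}(n)$.

The blocks $J_{ii}$ are symmetric, so they contribute nonnegatively to $\operatorname{tr}H^2$. For $i\ne j$, the quantity $\operatorname{tr}(J_{ij}J_{ji})$ has mean $n^2\operatorname{tr}(L_{ij}L_{ji})=O(n^2h^m)$. It is a sum of $n^2$ terms with second moments $O(\sigma^4)$, and terms that share no feature are independent. Its variance is thus $O(n^3\sigma^4)$. The linear coordinates contribute $O_{\mathbb P}(1+nh^m)$. Altogether,

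$$
-\operatorname{tr}H^2\le O_{\mathbb P}(n^2h^m+n^{3/2}\sigma^2).
$$

After division by $qr^2/\tau$, the first two terms on the right of (7) are therefore at most

$$
O_{\mathbb P}\big(\tau^3/r+\tau^3h^2+\tau^{5/2}q^{-1/2}\big).
$$

This tends to zero, because either $\tau=1$, or else $q\asymp h^{-m}$, $r\asymp h^{-1}$ and $\tau=O(h^{-1/6})$. Comparing (6) with (7) gives $k_-\ge cq/\tau^3$ w.h.p. This bound tends to infinity, and it is of order $n$ when $n\le h^{-m}$. ∎

### 5.4 Locating the threshold

Now suppose that $n\sigma^2\to\alpha<\infty$. Then $m\ge3$, $nh^m=O(h^2)$ and $h=O(n^{-1/(m-2)})$. Put $\sigma_{ij}=\|L_{ij}\|_F$ for $i\neq j$.

**Lemma 10.** *There are independent $n\times n$ matrices $Z_{ij}$, $i\ne j$, with independent standard Gaussian entries, such that the block matrix $\hat J$ with $\hat J_{ii}=a_iI$ and $\hat J_{ij}=\sigma_{ij}Z_{ij}$ satisfies*

$$
\|J-J_{\rm lin}\oplus\hat J\|\le Ch
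$$

*with probability $1-O(e^{-n})$.*

**Proof.** Lemma 8(a,c) and (B1) handle the blocks $J_{ii}$ and the entries that couple features with linear coordinates. For the other blocks, reveal $G_1,G_2,\dots$ in order, and put

$$
W_i=\big[\,L_{ij}G_j/\sigma_{ij},\ \ L_{ji}^TG_j/\sigma_{ji}\,\big]_{j<i}.
$$

Then $G_i^TW_i$ lists the blocks $J_{ij}/\sigma_{ij}$ and $J_{ji}^T/\sigma_{ji}$ for $j<i$.

Each block of $W_i^TW_i$ has the form $G_j^TLG_{j'}$ with $\|L\|=O(h^m)$ and $\|L\|_F=O(h^{m/2})$. For diagonal blocks, $\operatorname{tr}L=1$. For the other blocks with $j=j'$, Lemma 8(b) gives $\operatorname{tr}L=O(h^2)$. By (B1),

$$
W_i^TW_i=I+O(h). \tag{8}
$$

Take a polar decomposition $W_i=O_i(W_i^TW_i)^{1/2}$ with $O_i$ an isometry. The matrix $G_i^TO_i$ is standard Gaussian and independent of $G_1,\dots,G_{i-1}$. Its blocks define $Z_{ij}$ and $Z_{ji}^T$. By (8), the error in each block of $J$ is $O(\sigma\sqrt n\,h)=O(h)$. ∎

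**Proof of Theorem 6(b).** For $\operatorname{Re}\lambda\ge0$, factor

$$
\lambda I+\Gamma\hat J=\operatorname{diag}\big((\lambda+\gamma_ia_i)I\big)\,(I+\Delta X).
$$

Here $X_{ii}=0$, $X_{ij}=\sigma_{ij}Z_{ij}/a_i$, and $\Delta$ is block diagonal with scalar blocks $\gamma_ia_i/(\lambda+\gamma_ia_i)$ of modulus at most one.

The matrix $v=(\alpha s_{ij}/a_i^2)$ has spectral radius $\alpha\Lambda<1$. The $(i,j)$ block of $(\Delta X)^k$ is a sum over paths from $i$ to $j$, and distinct paths give distinct words in the Gaussian matrices. By (B4), its norm is asymptotically at most $(k+1)\sqrt{(v^k)_{ij}}$. For a large fixed $k$, it follows that w.h.p. $\|(\Delta X)^k\|\le\frac12$. This holds uniformly in $\Delta$, by a finite net in the unit polydisc of $\mathbb C^N$.

Thus $(\lambda I+\Gamma\hat J)^{-1}$ is uniformly bounded on $\operatorname{Re}\lambda\ge0$. By hypothesis, so is $(\lambda I+\Gamma J_{\rm lin})^{-1}$. By Lemma 10, $\lambda I+H$ is invertible throughout this half-plane. ∎

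It remains to treat $1<\alpha\Lambda<\infty$. Closeness in norm does not control the eigenvalues of non-normal matrices, so Lemma 10 is not enough. We use it to bound a determinant instead, following the Hermitization method for the circular law (Tao and Vu, 2010; Bordenave and Chafaï, 2012).

Put $b_i=a_i+\varepsilon/\gamma_i$. Fix $\varepsilon>0$ small enough that the matrix $(\alpha s_{ij}/b_i^2)$ has spectral radius $\bar v>1$ and $J_{\rm lin}+\varepsilon\Gamma^{-1}$ is invertible. Let $Y$ be obtained from $J+\varepsilon\Gamma^{-1}$ by dividing the feature rows of player $i$ by $b_i$. Lemma 10 gives

$$
Y=Y_{\rm lin}\oplus(I+X)+O(h), \tag{9}
$$

where $Y_{\rm lin}$ is fixed and invertible, and now $X_{ii}=0$ and $X_{ij}=\sigma_{ij}Z_{ij}/b_i$.

**Lemma 11.** *There is $c_0>0$ such that w.h.p. $\log|\det Y|\ge c_0n$.*

**Proof.** Let $t_k$ denote the $k$-th smallest singular value. We bound (i) the smallest singular value, (ii) the intermediate ones, and (iii) a regularized determinant.

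**(i) W.h.p. $t_1(Y)\ge n^{-6}$.** The row scaling affects only constants, and we ignore it in this part. Fix a feature of player $i$, with Gaussian vector $g$, and delete its row and column to obtain $Y'$. The matrix $Y'$ is almost surely invertible, since its determinant is a polynomial that is nonzero when all features vanish.

Off the diagonal, the deleted column and row are $\mathsf Bg$ and $(\mathsf Cg)^T$, where $\mathsf B$ and $\mathsf C$ do not depend on $g$. The corresponding column of $Y^{-1}$ is $(-Y'^{-1}\mathsf Bg,\,1)/\pi(g)$, where

$$
\pi(g)=\varepsilon/\gamma_i+g^TL_{ii}g-(\mathsf Cg)^TY'^{-1}\mathsf Bg=\varepsilon/\gamma_i+g^T\mathcal Qg
$$

and $\mathcal Q$ is symmetric. We now bound $\|\mathcal Q\|$ from below. The estimates involve only the other features and fail with probability $O(e^{-n})$.

Let $\mathcal I$ index the features of the players $j\ne i$, and let $\Xi$ be the $\mathcal I\times\mathcal I$ block of $Y'^{-1}$. By (9), $Y'$ is bounded and its block on $\mathcal I^c$ has a bounded inverse. The block inversion formula gives

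$$
\|\Xi\|\ge c,\qquad\|Y'^{-1}\|\le C\|\Xi\| .
$$

Let $\Pi$ project onto the orthogonal complement of the rows of $\mathsf B$ and $\mathsf C$ indexed by $\mathcal I^c$. It has corank $O(n)$ and is independent of the $G_j$ with $j\ne i$. Up to factors of order $\sigma$, the remaining rows of $\mathsf C$ and $\mathsf B$ are the columns of

$$
W=\big[\,L_{ij}G_j/\sigma_{ij},\ \ L_{ji}^TG_j/\sigma_{ji}\,\big]_{j\ne i}.
$$

Inserting $\Pi$ in the proof of (8) changes each trace by $O(nh^m)=O(h^2)$. Hence $W^T\Pi W=I+O(h)$.

Choose unit vectors $p,p'$, supported on $\mathcal I$, with $p^T\Xi p'=\|\Xi\|$. By the last estimate, there are $y,y'$ in the range of $\Pi$, of norm at most $C/\sigma$, such that

$$
\mathsf Cy=p,\quad \mathsf By=0,\quad \mathsf Cy'=0,\quad \mathsf By'=p'.
$$

Then $2y^T\mathcal Qy'=2y^TL_{ii}y'-\|\Xi\|=O(h^2)-\|\Xi\|$. Consequently

$$
\|\mathcal Q\|\ge c\sigma^2\|\Xi\|\ge cn^{-1}(1+\|Y'^{-1}\|).
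$$

The conditional variance of $\pi(g)$ is $2\|\mathcal Q\|_F^2$. By (B2), $|\pi(g)|\ge n^{-4}\|\mathcal Q\|$ except with probability $O(n^{-2})$. Since $|\mathsf Bg|\le\|Y\|\le C$, a union bound shows that w.h.p. every feature column of $Y^{-1}$ has norm at most $Cn^5$. Block inversion with respect to $Y_{\rm lin}$ now gives $\|Y^{-1}\|\le Cn^{11/2}$.

**(ii) For some $\delta>0$, w.h.p. $t_k(Y)\ge c(k/n)^C$ for all $k\ge n^{1-\delta}$.** Permute the block columns of $I+X$ cyclically, so that the diagonal blocks are $X_{12},X_{23},\dots,X_{N1}$. Perform block Gaussian elimination. Each pivot is one of these Gaussian blocks plus a matrix independent of it. By (B5), for every $k$ in the range stated there, each inverse pivot is a matrix of rank at most $k$ plus a matrix of norm at most $Cn/k$.

The inverse of $I+X$ is given blockwise by fixed polynomials in the inverse pivots and the original blocks, which are bounded. It is therefore a matrix of rank at most $Ck$ plus a matrix of norm at most $(Cn/k)^C$. This proves the claim for $I+X$. Since $h=O(n^{-1/(m-2)})$, the claim passes to $Y$ by (9) if $\delta$ is small enough.

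**(iii) The regularized determinant.** Fix $\eta\in(0,1)$, and apply (B6) to $X$ with $v_{ij}=n\sigma_{ij}^2/b_i^2$. In the notation of (B6),

$$
\sum_{i,j}v_{ij}\frac{\nu_i\mu_j}{w_iw_j}=\sum_i\frac{\nu_i(\mu_i-\eta)}{w_i}\le\sum_i\Big(1-\frac1{w_i}\Big).
$$

The equation for $\mu$ also gives $v\mu\le(\max_iw_i)\mu$ entrywise. So $\max_iw_i$ is at least the spectral radius of $v$, which tends to $\bar v$. The function $\log w-1+1/w$ is nonnegative and increasing on $[1,\infty)$. Using (9), we obtain

$$
\frac1n\log\det(YY^T+\eta^2I)\ge\log\bar v-1+\frac1{\bar v}-o_{\mathbb P}(1).
$$

The constant on the right is positive and independent of $\eta$. By (i) and (ii), removing the regularization costs at most

$$
\frac1n\sum_k\log\Big(1+\frac{\eta^2}{t_k(Y)^2}\Big)\le Cn^{-\delta}\log n+\int_0^{N+1}\log(1+C\eta^2y^{-C})\,dy .
$$

The integral tends to zero with $\eta$. Taking $\eta$ small proves the lemma. ∎

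**Proof of Theorem 6(a) for $\alpha<\infty$.** Lemma 11 gives, w.h.p.,

$$
\frac1n\log|\det(H+\varepsilon I)|\ge\sum_i\log(\gamma_ia_i+\varepsilon)+c_0-o(1). \tag{10}
$$

W.h.p. the spectrum of $H$ lies in a fixed closed disc about zero, which we take to contain every $\gamma_ia_i$. By Runge's theorem, some polynomial $p(\lambda)$ approximates $\log(\lambda+\varepsilon)$ to within $c_0/(8N)$ on the closed right half of this disc. On the whole disc, $\log|\lambda+\varepsilon|-\operatorname{Re}p(\lambda)$ is bounded above by a constant $C_1>0$.

By Lemma 10 and (B4), $n^{-1}\operatorname{tr}p(H)\to\sum_ip(\gamma_ia_i)$ in probability. Summing over the eigenvalues of $H$ therefore gives

$$
\frac1n\log|\det(H+\varepsilon I)|\le\sum_i\log(\gamma_ia_i+\varepsilon)+\frac{c_0}4+C_1\frac{k_-}n+o_{\mathbb P}(1).
$$

Together with (10), this yields $k_-\ge c_0n/(2C_1)$ w.h.p. The proof of Theorem 6 is complete. ∎

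### 5.5 Nonlinear games

Consider smooth dynamics $z(t+1)=F(z(t),u(t))$ and smooth stage costs $\ell_i(z,u)$. Let $\pi^*$ be a smooth feedback Nash equilibrium with smooth value functions $V_i$. Put

$$
\Phi(z)=F(z,\pi^*(z)),\qquad q_i(z,u)=\ell_i(z,u)+V_i(F(z,u)).
$$

With derivatives in $u$ evaluated at $(z,\pi^*(z))$, define

$$
M_{ij}(z)=\partial_{u_i}\partial_{u_j}q_i,\qquad e_{ij}(z)=\partial_{u_j}q_i,\qquad U_{it}(z)=D\Phi^{t-1}(\Phi(z))\,\partial_{u_i}F .
$$

Let $\rho$ be the occupation density under $\Phi$. Define $\Lambda$ as in Section 5.1, replacing the point $\bar A^tz$ by $\Phi^t(z)$ and the matrix $\bar A^t$ by $D\Phi^t(z)$.

**Theorem 12.** *Suppose that the following hold.*

1. *$\Phi$ is a diffeomorphism for which the origin is globally asymptotically stable.*
2. *The initial density is smooth and compactly supported. On $\operatorname{supp}\chi$ we have $\rho>0$ and $M_{ii}\succ0$ for all $i$.*
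3. *For each $i\ne j$, there is a state $z$ at which $\chi(z)\chi(\Phi(z))$, $U_{i1}(z)$ and $e_{ij}(\Phi(z))$ are all nonzero.*

*Then $\Lambda>0$, and Theorem 6 holds at $\theta=0$ for the policies $\pi_i^*+\sum_k\theta_{ik}\varphi_{ik}$, with the condition on linear policies omitted from (b).*

**Proof.** For small $\theta$, all trajectories enter a forward-invariant neighborhood of the origin, disjoint from $\operatorname{supp}\chi$, within a bounded time. Hence

$$
f_i(\theta)-f_i(0)=\mathbb E\sum_t\big[q_i(z(t),u(t))-V_i(z(t))\big]
$$

is a finite sum and is smooth in $\theta$. At $u=\pi^*(z)$ we have $q_i=V_i$ and $\partial_{u_i}q_i=0$. Differentiating as in Proposition 3 gives (3), with the stated replacements. Condition 3 gives $s_{ij}>0$. The proof of Lemma 8(a,b) in Appendix A covers this setting, and part (c) is vacuous. Sections 5.3 and 5.4 use nothing else about the game. ∎

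**Remark 13.** Some condition on $e_{ij}$ is necessary. In identical-interest and two-player zero-sum games, $q_i=\pm q_j$, so $e_{ij}=0$ and only the first integral in (3) remains. If $M+M^T\succ0$, then $J+J^T\succ0$ for all linearly independent features, and the equilibrium is attracting for every such class. In the zero-sum case, $M+M^T\succ0$ already follows from $M_{ii}\succ0$.

## 6 Discussion

In general-sum dynamic games, local convergence of policy-gradient depends on the policy class as much as on the game. No condition on an LQ game satisfying Assumption 1, such as weak coupling, local monotonicity in the linear gains, or uniqueness of the equilibrium, guarantees convergence for all smooth policy classes that contain the equilibrium. Random features already break it, and they do so well before they are numerous enough to approximate general policies.

The results have limits. Like the avoidance theorem of Mazumdar et al., they are local: they do not describe how far the iterates move or where they settle. Theorem 6 concerns ordinary policy-gradient, and only Theorem 5 covers arbitrary preconditioners. The bound $n\le h^{-m-1/6}$ comes from the proof, and we make no claim beyond it. Finally, the dynamics and policies are deterministic. Noise would smooth the derivative in (3), which suggests that the amount of exploration needed for stable learning depends on the length scale of the policy class. Determining that relation is an open problem.

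## Appendix A: Proofs of Auxiliary Results

**Proof of Proposition 4.** Set $K_i=R_i^{-1}B_i^TP_i\bar A$. The equations (1) then express $(A,Q_1,\dots,Q_N)$ as a polynomial function of $(\bar A,P_1,\dots,P_N)$, with the $P_i$ symmetric. The two spaces have the same dimension. By Sard's theorem, almost every fiber is discrete, and a discrete real algebraic set is finite.

The determinant of $M=(M_{ij})$ is a polynomial that is nonzero when all $P_i=0$. Its zero set is null, and so is the image of that set. Hence almost every game has finitely many linear Nash equilibria, each with $M$ invertible.

In such a game, let $u_i=-K_iz+v_i(z)$ be a stabilizing feedback Nash equilibrium of the form (2). Define $\bar A$ and $P_i$ from $K$, and use a norm in which $\bar A$ is a strict contraction. Suppose that $v=0$ on a closed ball about the origin, as is true for small balls. On this ball, player $i$'s value is $z^TP_iz$.

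By continuity, every $z$ in a slightly larger ball has its successor $z^+$ in the interior of the first ball. Optimality against one-step deviations gives $R_iu_i+B_i^TP_iz^+=0$. For small $z$ this is (1), so $K$ is a linear Nash equilibrium. On the larger ball it then reads $Mv(z)=0$, so $v=0$ there as well. There is thus no largest ball on which $v$ vanishes, and $v\equiv0$. ∎

**Proof of Lemma 8.** Write $\Phi(z)=\bar Az$ in the LQ case. The argument allows $M_{ij}$ and $U_{it}$ to depend smoothly on $z$, so it also covers Theorem 12.

The Fourier multiplier that defines $T$ gives

$$
\|Tg\|_{L^2}\le Ch^{m/2}|g|,\qquad\|Tg\|_{H^1}\le Ch^{m/2-1}|g| .
$$

For functions supported in $\operatorname{supp}\chi$, the series in (3) has boundedly many nonzero terms. Therefore $|\mathcal J_{ij}(\psi,\varphi)|\le C\|\psi\|_{L^2}\|\varphi\|_{H^1}$, and $\mathcal J_{ii}$ is an inner product equivalent to that of $L^2$. This gives the operator norm bounds, the positivity of $L_{ii}$, and its kernel. For a random feature $\varphi$,

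$$
\operatorname{tr}L_{ii}=\mathbb E\,\mathcal J_{ii}(\varphi,\varphi)=a_i .
$$

Part (c) follows from the last assertion of Proposition 3 and the $L^2$ bound on $T$.

For $i\ne j$ and independent random features $\psi,\varphi$,

$$
\|L_{ij}\|_F^2=\mathbb E\,\mathcal J_{ij}(\psi,\varphi)^2,\qquad\operatorname{tr}(L_{ij}L_{ji})=\mathbb E\,\mathcal J_{ij}(\psi,\varphi)\mathcal J_{ji}(\varphi,\psi).
$$

Label the first integral in (3) by $t=0$. Each expectation is a finite sum, over pairs $(t,t')$, of integrals over $z,z'\in\operatorname{supp}\chi$. Each integrand contains two covariance factors, which are $\kappa$ or its derivatives.

For the trace, these factors are evaluated at $(z-\Phi^{t'}(z'))/h$ and $(\Phi^t(z)-z')/h$. The map $\Phi$ has no periodic point in $\operatorname{supp}\chi$. So if $t+t'>0$, compactness shows that one of the two arguments has size at least $c/h$, and the term is smaller than any power of $h$. The term $t=t'=0$ is $O(h^m)$.

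For the Hilbert–Schmidt norm, the arguments are $(z-z')/h$ and $(\Phi^t(z)-\Phi^{t'}(z'))/h$. Terms with $t\ne t'$ are negligible for the same reason. For $t=t'$, substitute $z'=z-hy$. This produces a factor $h^m$, and each derivative that falls on a random field produces a factor $h^{-1}$. By dominated convergence, $h^{2-m}\|L_{ij}\|_F^2$ tends to

$$
\sum_{t\ge1}\int\rho(z)^2\chi(z)^2\chi(\Phi^t(z))^2|e_{ij}(\Phi^t(z))|^2\int\kappa(y)\operatorname{tr}\big[-U_{it}^T\,\nabla^2\kappa(D\Phi^t(z)y)\,U_{it}\big]\,dy\,dz .
$$

Fourier inversion identifies the inner integral with $I_{it}$, so the limit is $s_{ij}$. ∎

## Appendix B: Additional Mathematical Background

**(B1) Gaussian quadratic forms.** Let $G,G'$ be independent standard Gaussian matrices with $n$ columns, and let $L$ be deterministic. With probability $1-O(e^{-n})$, both $\|G^TLG-(\operatorname{tr}L)I\|$ and $\|G^TLG'\|$ are at most $C(\sqrt n\|L\|_F+n\|L\|)$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) combined with a net of the unit sphere.

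**(B2) Anti-concentration** (Carbery and Wright, 2001). A nonzero polynomial $P$ of degree at most $d$ in standard Gaussian variables satisfies

$$
\mathbb P\big(|P|\le\delta(\mathbb EP^2)^{1/2}\big)\le Cd\,\delta^{1/d},
$$

where $C$ is an absolute constant.

**(B3) The Fock norm.** For $P=\sum_\beta c_\beta x^\beta$, let $\|P\|_{\mathcal F}^2=\sum_\beta\beta!\,|c_\beta|^2$. This equals $\mathbb E|P|^2$ under standard complex Gaussian inputs. The norm is unitarily invariant and does not increase under restriction to a complex subspace. For a real polynomial with real Gaussian inputs, the Hermite expansion gives $\mathbb EP^2\ge\|P_{\rm top}\|_{\mathcal F}^2$, where $P_{\rm top}$ is the part of highest degree. Homogeneous polynomials satisfy Bombieri's inequality $\|PP'\|_{\mathcal F}\ge\|P\|_{\mathcal F}\|P'\|_{\mathcal F}$ (Beauzamy et al., 1990).

**(B4) Words in Gaussian matrices.** Let $Z_1,Z_2,\dots$ be independent real standard Gaussian $n\times n$ matrices. Let $P=\sum_wc_ww$ be a fixed combination of distinct words of length $k\ge1$ in the matrices $Z_l/\sqrt n$, without transposes. Then $n^{-1}\operatorname{tr}P\to0$ in probability, and

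$$
\|P\|\le(k+1)\Big(\sum_w|c_w|^2\Big)^{1/2}+o_{\mathbb P}(1).
$$

This combines strong convergence to a free circular family (Schultz, 2005) with the Haagerup–Bożejko inequality (see Biane and Speicher, 1998).

**(B5) Intermediate singular values** (Tao and Vu, 2010; Bordenave and Chafaï, 2012, Lemma 4.11). There are $c,\delta_0>0$ such that, for a standard Gaussian $n\times n$ matrix $Z$ and any deterministic $L$, we have $t_k(L+Z/\sqrt n)\ge ck/n$ for all $n^{1-\delta_0}\le k\le n$. This holds with probability tending to one, uniformly in $L$.

**(B6) Regularized determinants** (Hachem et al., 2007, Theorems 2.4 and 4.1). Let $X$ consist of $N\times N$ blocks of size $n$, with independent centered Gaussian entries of variance $v_{ij}/n$ in block $(i,j)$. Suppose that the $v_{ij}\ge0$ are bounded, and fix $\eta>0$. There are positive $\mu_i,\nu_i$ satisfying

$$
\mu_i=\eta+\sum_jv_{ij}\frac{\mu_j}{w_j},\qquad\nu_j=\eta+\sum_iv_{ij}\frac{\nu_i}{w_i},\qquad w_i=1+\mu_i\nu_i,
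$$

for which

$$
\frac1n\log\det\big((I+X)(I+X)^T+\eta^2I\big)=\sum_i\log w_i-\sum_{i,j}v_{ij}\frac{\nu_i\mu_j}{w_iw_j}+o_{\mathbb P}(1).
$$

The cited theorem gives this for the expectation, and Gaussian concentration gives it in probability.
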